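# Polylogarithmic-Time Row Actions for Planar Tomography with Strip or Gaussian Beams, with Applications to String-Averaging Incremental Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incremental method for planar tomography spends order $N$ operations on each ray of an $N\times N$ image, hence order $N^3$ on a sweep through $N^2$ rays. For strip or Gaussian beams crossing a square, we construct a data structure that adds a beam to a sum of beams, or integrates that sum against a beam, to accuracy $\varepsilon$ in polylogarithmic time. The rays and their order are arbitrary. The same holds for images on a grid of Gaussian blobs of width at least $\sqrt{\ln(N/\varepsilon)}$. For square pixels, we obtain a convergent string-averaging incremental subgradient method for $\ell_1$ reconstruction, driven by approximate residuals. Its iteration has nearly linear cost for Gaussian beams, and costs $N^{8/3}$ up to logarithms for $N^2$ strips. We also solve regularized weighted least squares in nearly linear time, for Gaussian beams of bounded density and a regularization parameter of at least $N$. All counts are in exact real arithmetic.

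*Keywords:* incremental algorithms, string-averaging algorithms, row-action methods, Radon transform, fast summation.

## 1. Introduction

When tomographic reconstruction is posed as an optimization problem, the objective usually has one term for each measured ray. A typical example is

$$
\min_{\mathbf x\in X}\ f(\mathbf x):=\sum_{i=1}^m f_i(\mathbf x),\qquad f_i(\mathbf x):=|\langle \mathbf r_i,\mathbf x\rangle-b_i|. \tag{1}
$$

Here $\mathbf x\in\mathbb R^n$ is an image with $n=N^2$ entries, the $\mathbf r_i$ are the rows of a discretized Radon transform $R$, and $X$ is non-empty, compact and convex.

De Oliveira, Helou and Costa [1] solve (1) by distributing the rays at random into strings. An *incremental subgradient method* (ISM) runs along each string, the end-points are averaged, and a feasibility operator is applied once. Their case for ISM rests on its fast initial progress and its light steps.

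A step consists of two *row actions*: evaluating $\langle\mathbf r_i,\mathbf x\rangle$ and adding a multiple of $\mathbf r_i$ to $\mathbf x$. A ray meets order $N$ pixels, so an iteration with $m\approx n$ rays costs order $N^3$, as does a sweep of ART [2]. Whole products with $R$ and $R^T$ can be approximated in about $N^2\log N$ operations [3, 4]. Those algorithms need all their inputs in advance, however, whereas each step along a string depends on the previous one.

We show that ray-by-ray iterations can also have nearly linear cost. In the following, $T$ is the number of row actions, $\varepsilon$ is the accuracy and $L=\ln((m+T)N/\varepsilon)$.

**(i)** For continuous images on a square that are sums of beams, a row action costs $O(L^3)$ with strips and $O(L^4)$ with Gaussian beams. The rays may be chosen adaptively (Theorem 4.3).

**(ii)** On a grid of Gaussian blobs of width $w\ge\sqrt{\ln(N/\varepsilon)}$, a row action costs $O(L^4)$. Loading or writing out the image costs $O((m+n)L^4)$ (Theorem 4.5).

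**(iii)** For square pixels, a variant of the method of [1] needs one projection, one backprojection and polylogarithmic work per ray in each iteration. It uses approximate residuals, but converges to the solution set of (1) under the usual conditions (Theorem 4.8). For rays of bounded density and random strings, it keeps the residual bound of randomized ISM up to a logarithmic factor (Corollary 5.1).

**(iv)** For square pixels and Gaussian beams of bounded density, weighted least squares with Tikhonov parameter $\mu\ge N$ is solved in nearly linear time by a randomized algorithm (Theorem 5.2).

The main idea is to move the interaction of two beams to the boundary of the square by Green's theorem. What remains is a boundary integral divided by the sine of the angle between the beams. Both factors are one-dimensional objects, and each can be maintained in a tree. The method of [1] suits this approach because it never inspects an individual pixel inside a string.

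The closest earlier work is that of de Lima and Helou [5], who combine fast transforms with an incremental method and report $O(N^2\log N)$ operations per iteration. A call to such a transform costs at least order $N^2$, however few rays it serves. That route is therefore nearly linear only when the data are split into few blocks. Recent large-scale work likewise uses fast transforms within full-gradient methods [6]. To our knowledge, no polylogarithmic bound was known for individual rays in arbitrary order.

Several ingredients are borrowed. Representing an image by beam coefficients is the natural pixel approach [7]. Our treatment of the angle is the one-dimensional fast multipole method [8]. Kelner et al. [9] used trees to perform Kaczmarz steps for graph Laplacians in logarithmic time. Donoho's sparse representation of line singularities by ridgelets [10] is related in spirit, although we do not use it.

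Section 2 describes the models and the results we quote. Section 3 presents the data structure and the algorithm, and Section 4 analyzes them. Section 5 gives two applications, and Section 6 discusses limitations.

## 2. Preliminary theory

We assume $m,N\ge2$ and $0<\varepsilon\le1/10$. Exact real arithmetic operations, comparisons, integer parts and elementary functions have unit cost. Unmarked norms are Euclidean, spectral or $L^2$. We write $f^*$ and $X^*$ for the optimal value and solution set of (1), and $d_X$ for the distance to $X$.

The square $\Omega=[-N/2,N/2]^2$ is divided into $n$ unit pixels, indexed by their centres $\mathbf p$. Put $\omega_\theta=(\cos\theta,\sin\theta)$. Ray $i$ has parameters $(\theta_i,t_i)\in[0,\pi)\times[-N,N]$, and its *beam* is

$$
\varphi_i(z)=g(\langle z,\omega_{\theta_i}\rangle-t_i).
$$

The profile $g$ is either the *strip* $\mathbf 1_{[-1/2,1/2]}$ or the *Gaussian* $g(u)=e^{-u^2/2w^2}$. The Gram matrix of the beams is $K_{ii'}=\int_\Omega\varphi_i\varphi_{i'}$. We consider two discretizations.

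- In the **pixel model**, $R_{i\mathbf p}$ is the integral of $\varphi_i$ over pixel $\mathbf p$. The profile is a strip or a Gaussian of any fixed width, on which the constants $C$ may depend.
- In the **blob model** [11], $g$ is Gaussian with $w\ge1$, and $R_{i\mathbf p}=\varphi_i(\mathbf p)$. Up to normalization, this is the line integral of a Gaussian centred at $\mathbf p$.

The *density* $D$ is the largest number of rays, counted with multiplicity, in one cell $[j\pi/N,(j+1)\pi/N)\times[l,l+1)$, where $j,l\in\mathbb Z$. A parallel-beam scan with at most $N$ equally spaced views and unit detector spacing has $D=1$. Deleting rays cannot increase $D$.

For convergence we use a result of Helou and De Pierro [12, Theorem 2.5 and Corollary 2.7], specialized to (1) as in [1, Remark 2.2].

**Theorem 2.1.** *Let $\mathbf x^{k+1}=\mathcal V_X(\mathbf x^{k+1/2})$. Then $d_{X^*}(\mathbf x^k)\to0$ and $f(\mathbf x^k)\to f^*$ under the following conditions.*

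*Condition 1. There are $\alpha,\gamma>0$ and $\rho_k\to0$ such that $\|\mathbf x^{k+1/2}-\mathbf x^k\|\le\gamma\lambda_k$ and, for all $\mathbf v\in X$,*
$$\|\mathbf x^{k+1/2}-\mathbf v\|^2\le\|\mathbf x^k-\mathbf v\|^2-\alpha\lambda_k(f(\mathbf x^k)-f(\mathbf v))+\lambda_k\rho_k.$$

*Condition 2. The operator $\mathcal V_X$ fixes every point of $X$. For each $\delta>0$ there is $\epsilon_\delta>0$ such that $\|\mathcal V_X(\mathbf x)-\mathbf v\|^2\le\|\mathbf x-\mathbf v\|^2-\epsilon_\delta$ whenever $\mathbf v\in X$ and $d_X(\mathbf x)\ge\delta$.*

*Condition 3. $\lambda_k>0$, $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$.*

For nonnegative images with a bound on the total variation, the operator of [1, Section 5.1] satisfies Condition 2 and costs $O(n)$.

We also quote two algorithmic facts.

**(F1)** (Nonuniform FFT [13, 14].) A bivariate trigonometric polynomial of degree $M$ with coefficient vector $\mathbf c$ can be evaluated at $J$ arbitrary points, with error at most $\varepsilon\|\mathbf c\|_1$, in $O((M^2+J)\ln^2(M/\varepsilon))$ operations. The algorithm is linear, and its transpose has the same cost.

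**(F2)** (Range searching [15]; see also [16].) Given $n$ weighted points in the plane and $m$ half-planes, the total weights of all the half-planes can be computed in $O((m+n)^{4/3}\ln^C(m+n))$ operations.

## 3. Proposed algorithm

A *table of accuracy $\varepsilon$* for an $m\times m$ matrix $\Gamma$ holds a vector $\mathbf y$, initially zero, and supports two operations:

- $\mathrm{Add}(i,\alpha)$ replaces $y_i$ by $y_i+\alpha$;
- $\mathrm{Ask}(i)$ returns $(\widetilde\Gamma\mathbf y)_i$, where $\widetilde\Gamma$ is a fixed matrix whose entries are within $\varepsilon$ of those of $\Gamma$.

A table for $K$ performs row actions on the continuous image $\sum_i y_i\varphi_i$. A table for $RR^T$ performs them on $R^T\mathbf y$. We now construct a table for $K$.

**Lists.** A *trace* of degree $d\ge1$ is a function on $[0,N]$ with at most three polynomial pieces of degree at most $d$. Almost everywhere, it is a sum of at most three terms $\psi(u)=p(u)\mathbf 1[u\le u_\psi]$.

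Let $\mathrm{co}(\psi)$ be the coefficient vector of $p$, and let $\mathrm{mo}(\psi)=(\int_0^Nu^r\psi(u)\,du)_{r=0}^d$. These vectors take $O(d^2)$ operations to compute. For two terms,

$$
\int_0^N\psi\chi=\begin{cases}\langle\mathrm{co}(\psi),\mathrm{mo}(\chi)\rangle,&u_\chi\le u_\psi,\\ \langle\mathrm{mo}(\psi),\mathrm{co}(\chi)\rangle,&u_\chi>u_\psi.\end{cases}
$$

A *list* stores terms $\chi$ in a balanced search tree ordered by $u_\chi$. Each node keeps the sums of $\mathrm{co}$ and $\mathrm{mo}$ over its subtree. Suppose that the list has $O(T)$ terms and that the two vectors are known. Then inserting a multiple of a trace, or integrating a trace against the stored sum, costs $O(d\ln(T+1))$.

**Slopes.** Fix integers $M\ge2$ and $q\ge1$, and put $\omega[a]=(M,a)/\sqrt{M^2+a^2}$. We use slopes $a\in4\mathbb Z$ for queries and $a'\in4\mathbb Z+2$ for updates, with $|a|,|a'|\le4M^2$. Up to sign, every direction is within angle $C/M$ of a direction of either kind.

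Let $J$ be the least integer with $2^J>4M^2$. Write $a_j=\lfloor a/2^j\rfloor$ and $c_{jl}=2^j(l+\frac12)$. For indices $\iota=(j,l,r)$ with $0\le j<J$, $l\in\mathbb Z$ and $0\le r<q$, define

$$
\begin{aligned}
V_\iota(a')&=(a'-c_{jl})^r&&\text{if } l=a'_j,\\
U_\iota(a)&=(a-c_{jl})^{-r-1}&&\text{if } |l-a_j|\ge2\text{ and }|\lfloor l/2\rfloor-a_{j+1}|\le1.
\end{aligned}
$$

All other entries are zero. Each of $U(a)$ and $V(a')$ has $O(Jq)$ nonzero entries.

**The table.** Write a beam as $h(\langle z,\omega\rangle)$. We take $h$ to be a polynomial of degree at most $d$ on a bounded interval and zero elsewhere, with $|h|\le2$. This is exact for strips, and Gaussians will be approximated. Let $H$ be an antiderivative of $h$.

Round $\omega$ to $\omega[a]$ for a query, or to $\omega[a']$ for an update, first replacing $(h,\omega)$ by $(h(-\,\cdot),-\omega)$ if necessary. Parametrize the four edges $e$ of $\Omega$ counterclockwise by arc length as $z_e(u)$, with unit tangents $\tau_e$. Associate with a query and with an update, respectively, the traces

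$$
A_e(u)=-\frac{\sqrt{M^2+a^2}}{M}\,H(\langle z_e(u),\omega[a]\rangle),\qquad
B_e(u)=\langle\tau_e,(M,a')\rangle\,h(\langle z_e(u),\omega[a']\rangle).
$$

The table has one list for each pair $(\iota,e)$. Lists are created when first needed and are located through a search tree. The operation $\mathrm{Add}(i,\alpha)$ inserts $\alpha V_\iota(a')B_e$ into list $(\iota,e)$ whenever $V_\iota(a')\ne0$. The operation $\mathrm{Ask}(i)$ returns

$$
\sum_{\iota,e}U_\iota(a)\int_0^NA_e\cdot(\text{sum stored in list }(\iota,e)).
$$

We can now state the method. Put $\Gamma=K$ in the pixel model and $\Gamma=RR^T$ in the blob model, whose table is built in Theorem 4.5. Let $G\ge\max\{1,\max_i\|\mathbf r_i\|\}$ and $B\ge\max_{\mathbf v\in X}\|\mathbf v\|$. In the pixel model we take $G^2=CN$.

**Algorithm 3.1** (String-averaging ISM with tables).

**Input:** a point $\mathbf x^0$, step-sizes $\lambda_k>0$, and a partition of the rays into ordered strings $S_1,\dots,S_P$.

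**Iteration:** put $\beta_k=1+B+\|\mathbf x^k\|+\lambda_kmG$.

*Step 1 (Projection).* Compute $\mathbf c$ with $\|\mathbf c-(R\mathbf x^k-\mathbf b)\|_\infty\le\lambda_k$.

*Step 2 (Strings).* Independently for each string, start an empty table of accuracy $1/(10m)$ for $\Gamma$. For each $i$ in the string, in order, set
$$\sigma_i=\operatorname{sign}\big(c_i-\lambda_k\,\mathrm{Ask}(i)\big)$$
and call $\mathrm{Add}(i,\sigma_i)$.

*Step 3 (Combination).* Compute $\mathbf x^{k+1/2}$ within distance $\min\{1,\lambda_k^2\}/\beta_k$ of $\mathbf x^k-(\lambda_k/P)R^T\boldsymbol\sigma$.

*Step 4 (Feasibility).* Set $\mathbf x^{k+1}=\mathcal V_X(\mathbf x^{k+1/2})$.

With $\Gamma=RR^T$ and no approximation errors, this is Algorithm 3.2 of [1] with equal weights.

## 4. Complexity and convergence analysis

### 4.1. The cost of a row action

Two lemmas account for the two parts of the table.

**Lemma 4.1.** *Let $\phi_1=h_1(\langle\cdot,\omega[a]\rangle)$ have query traces $A_e$, and let $\phi_2=h_2(\langle\cdot,\omega[a']\rangle)$ have update traces $B_e$. Then*
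$$\int_\Omega\phi_1\phi_2=\frac1{a-a'}\sum_e\int_0^NA_eB_e .$$

*Proof.* Suppose first that the profiles are smooth. The vector field $H_1(\langle z,\omega[a]\rangle)\,\phi_2(z)\,\omega[a']$ has curl $\det(\omega[a],\omega[a'])\,\phi_1\phi_2$. The term containing the derivative of $h_2$ vanishes because $\det(\omega[a'],\omega[a'])=0$. Green's theorem gives

$$
\det(\omega[a],\omega[a'])\int_\Omega\phi_1\phi_2=\sum_e\langle\tau_e,\omega[a']\rangle\int_0^NH_1(\langle z_e(u),\omega[a]\rangle)\,\phi_2(z_e(u))\,du .
$$

The identity extends to our profiles by mollification and bounded convergence, since $\omega[a']$ is orthogonal to no edge. It remains to divide by

$$\det(\omega[a],\omega[a'])=\frac{M(a'-a)}{\sqrt{(M^2+a^2)(M^2+a'^2)}}.\qquad\square$$

**Lemma 4.2.** *For all query slopes $a$ and update slopes $a'$,*
$$|(a-a')\langle U(a),V(a')\rangle-1|\le3^{-q}.$$

*Proof.* We have $|a_0-a'_0|\ge2$ and $|a_J-a'_J|\le1$. If $|a_j-a'_j|\le1$, the same holds at level $j+1$. Hence exactly one level $j$ satisfies both $|a_j-a'_j|\ge2$ and $|a_{j+1}-a'_{j+1}|\le1$.

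Only this level, with $l=a'_j$, contributes to the inner product. Put $c=c_{jl}$. Then $|a'-c|\le2^{j-1}$ and $|a-c|\ge3\cdot2^{j-1}$, and

$$
\langle U(a),V(a')\rangle=\sum_{r<q}\frac{(a'-c)^r}{(a-c)^{r+1}}=\frac1{a-a'}\left(1-\Big(\frac{a'-c}{a-c}\Big)^q\right).\qquad\square
$$

**Theorem 4.3.** *For arbitrary rays, there is a deterministic table of accuracy $\varepsilon$ for $K$ that needs no preprocessing. In any sequence of $T$ operations, each costs $O(L^3)$ for strips and $O(L^4)$ for Gaussians of any width, where $L=\ln((m+T)N/\varepsilon)$.*

*Proof.* Put $\eta=\varepsilon/(9n)$ and $\Lambda=\ln(1/\eta)$. Where $v=u^2/2w^2$ exceeds $\Lambda$, replace the Gaussian by zero. Elsewhere, replace $e^{-v}$ by its first $r=\lceil e^2\Lambda\rceil$ Taylor terms, with error at most $\Lambda^r/r!\le e^{-r}\le\eta$. This gives a profile of degree $d=O(L)$ and changes each entry of $K$ by at most $3\eta n=\varepsilon/3$. For strips, $d=0$.

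Next consider the rounding of directions. For smooth $h$,

$$\partial_\theta\,h(\langle z,\omega_\theta\rangle)=h'(\langle z,\omega_\theta\rangle)\,\langle z,\omega_\theta^\perp\rangle .$$

Since $\Omega$ lies in the disc of radius $N$, a rotation by $\delta$ changes the beam by at most $\delta N^2\operatorname{Var}(h)$ in $L^1(\Omega)$. By approximation, this also holds for our profiles, which have $\operatorname{Var}(h)\le4(d+1)$. With $M=\lceil C(d+1)n/\varepsilon\rceil$, rounding therefore changes each entry by at most $\varepsilon/3$.

By Lemmas 4.1 and 4.2, the table represents the Gram entries of the rounded beams with relative error at most $3^{-q}$. These entries have modulus at most $4n$, so some $q=O(L)$ makes this last error at most $\varepsilon/3$.

An operation prepares four traces in $O((d+1)^2)$ steps. It then visits $O(Jq)=O(L^2)$ lists, at a cost of $O((d+1)L)$ each. $\square$

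The next lemma supplies whole projections. Its Gaussian part is the usual Fourier approach [4], with the errors accounted for.

**Lemma 4.4.** *For Gaussian beams, in either model, there is a matrix $\widetilde R$ with entries within $\varepsilon$ of those of $R$ such that $\widetilde R$ and $\widetilde R^T$ can be applied in $O((m+n)L^4)$ operations, where $L=\ln(mN/\varepsilon)$. For strips, $R$ and $R^T$ can be applied exactly in $O((m+n)^{4/3}\ln^C(m+n))$ operations.*

*Proof.* Periodize the Gaussian with period $4N+Cw\sqrt L$. Poisson summation gives, for $|u|\le2N$,

$$g(u)=\sum_{|l|\le M_0}\gamma_le^{\mathrm i\rho_lu}+O(\varepsilon).$$

Here the $\rho_l$ are equally spaced, $|\rho_l|\le C\sqrt L$, $\sum_l|\gamma_l|\le C$ and $M_0=O(N\sqrt L+L)$. Since $g$ is even,

$$(R\mathbf x)_i=\sum_l\gamma_le^{\mathrm i\rho_lt_i}\,\hat x(\rho_l\omega_{\theta_i})+O(\varepsilon\|\mathbf x\|_1).$$

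In the blob model, $\hat x(\xi)=\sum_{\mathbf p}x_{\mathbf p}e^{-\mathrm i\langle\mathbf p,\xi\rangle}$. In the pixel model, this sum is multiplied by the Fourier transform of the unit pixel.

The function $\theta\mapsto\hat x(\rho_l\omega_\theta)$ is periodic and entire, and it is bounded by $\|\mathbf x\|_1e^{N|\rho_l|}$ on $|\operatorname{Im}\theta|\le1$. Its trigonometric interpolant of some degree $M_1=O(N\sqrt L+L)$ therefore has error $O(\varepsilon\|\mathbf x\|_1)$.

Compute the $O(M_0M_1)$ interpolation values by (F1), and obtain the coefficients by FFTs in $\theta$. Then evaluate the resulting bivariate polynomial at the $m$ rays by (F1), and take real parts. Intermediate errors are amplified at most polynomially in $M_0M_1$, which only affects constants in the cost $O((m+M_0M_1)L^2)$. All stages are linear and can be transposed. Dividing $\varepsilon$ by a constant completes the Gaussian case.

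For strips, taking mixed differences writes the pixel image as $\sum_vc_v\mathbf 1[z_1\ge v_1,z_2\ge v_2]$, where $v$ ranges over the pixel corners. If $\omega$ has positive coordinates, the integral of the image over $\{\langle z,\omega\rangle\le t\}$ is

$$\frac1{2\omega_1\omega_2}\sum_vc_v\,(t-\langle v,\omega\rangle)_+^2 .$$

Expanding the square reduces this to a half-plane sum with weights in $\mathbb R^6$, so (F2) applies. A strip is the difference of two half-planes. Other directions are handled by reflection, and axis-parallel rays by prefix sums. The transposed computation is the same problem under point–line duality. $\square$

We now pass from integrals to sums over the grid.

**Theorem 4.5.** *In the blob model with $w^2\ge\ln(N/\varepsilon)$, there is a table of accuracy $\varepsilon$ for $RR^T$ with cost $O(L^4)$ per operation, where $L=\ln((m+T)N/\varepsilon)$.*

*Consequently, one can load any image $\mathbf x^0$, perform $T$ adaptively chosen row actions, and output the resulting image, in $O((m+n+T)L^4)$ operations. Every returned inner product and every output entry has error at most $\varepsilon(\|\mathbf x^0\|_1+\sum|\alpha|)$, where the sum runs over the coefficients of the updates.*

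*Proof.* Put $\nu=\lceil\ln(48n/\varepsilon)\rceil$. Our assumptions give $\nu\le3\ln(N/\varepsilon)\le3w^2$.

For a function $F$ on $[-N/2,N/2]$, let $\mathcal SF$ be its sum over the $N$ midpoints. With $B_{2k}$ the Bernoulli polynomials, let

$$\mathcal QF=\int_{-N/2}^{N/2}F+\sum_{k=1}^\nu\frac{B_{2k}(1/2)}{(2k)!}\Big[F^{(2k-1)}\Big]_{-N/2}^{N/2}.$$

The Euler–Maclaurin formula [17, §23.1] shows that $\mathcal E=\mathcal S-\mathcal Q$ satisfies

$$|\mathcal EF|\le4N(2\pi)^{-2\nu}\sup|F^{(2\nu)}|.$$

Now take $F=\varphi_i\varphi_{i'}$, so that $(RR^T)_{ii'}=(\mathcal S\otimes\mathcal S)F$. For independent centred normal variables $\rho,\rho'$ of variance $w^{-2}$,

$$F(z)=\mathbb E\,e^{\mathrm i(\langle z,\xi\rangle-\rho t_i-\rho't_{i'})},\qquad\xi=\rho\,\omega_{\theta_i}+\rho'\omega_{\theta_{i'}}.$$

Each coordinate of $\xi$ has variance at most $2/w^2$. By Hölder's inequality, every derivative of $F$ of total order $2k$ is bounded by

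$$(2k-1)!!\,(2/w^2)^k\le(2k/w^2)^k.$$

For $k\le7w^2$, this is at most $(2\pi)^{2k}e^{-k}$. Use this bound for $k=\nu$ and $k=2\nu$ in the identity

$$\mathcal S\otimes\mathcal S-\mathcal Q\otimes\mathcal Q=\mathcal E\otimes\mathcal S+\mathcal S\otimes\mathcal E-\mathcal E\otimes\mathcal E .$$

It gives $|(RR^T)_{ii'}-(\mathcal Q\otimes\mathcal Q)F|\le24ne^{-\nu}\le\varepsilon/2$.

The quantity $(\mathcal Q\otimes\mathcal Q)F$ is the sum of $K_{ii'}$, edge terms and corner terms. We maintain the first part by Theorem 4.3, with accuracy $\varepsilon/4$.

By Leibniz's rule, the term for an edge with outward normal $\mathbf n$ has the form

$$\sum_{r<2\nu}\int_e(\partial_{\mathbf n}^r\varphi_i)\,\psi_{i',r}.$$

Here $\psi_{i',r}$ is a combination of the $\partial_{\mathbf n}^{r'}\varphi_{i'}$ with $r'<2\nu$, whose coefficients are fixed and bounded by $4^\nu$. Each factor equals $p(v)e^{-v^2/2}$, where $v$ is affine along the edge and $p$ has degree less than $2\nu$.

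Cramér's inequality for Hermite polynomials [17, 22.14.17] gives

$$|g^{(r)}(wv)|\le2w^{-r}\sqrt{r!}\,e^{-v^2/4}\le2\cdot6^\nu e^{-v^2/4}\qquad(r<2\nu).$$

Thus $|p(v)|\le e^{O(L)}e^{v^2/4}$. Truncate to $v^2\le CL$ and replace $e^{-v^2/2}$ by a Taylor polynomial. This approximates each factor by a trace of degree $O(L)$, to within $e^{-C'L}$ for any prescribed constant $C'$. Hence $2\nu$ lists per edge maintain the edge terms with total error $\varepsilon/4$, at cost $O(L^3)$ per operation.

A corner term is a fixed bilinear form in $O(\nu^2)$ derivatives of $\varphi_i$ and of $\varphi_{i'}$ at that corner. It is maintained exactly by $O(\nu^2)$ running sums, at cost $O(\nu^4)$.

For the last assertion, keep the image in the form $\mathbf x^0+R^T\mathbf y$. Its inner product with $\mathbf r_i$ is $(R\mathbf x^0)_i+(RR^T\mathbf y)_i$. Use Lemma 4.4 once at the start and once at the end. $\square$

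### 4.2. Square pixels and convergence

For square pixels, $K$ is not entrywise close to $RR^T$. Nevertheless, when $D$ is bounded, their difference has norm $O(N)$, the order of the squared norm of a *single* row. For comparison, $m$ rays through the central part of $\Omega$ give $\|RR^T\|\ge m/C$, as a constant image shows. The proof uses the familiar smoothing property of the Radon transform [18, Chapter II].

**Lemma 4.6.** *In the pixel model, $0\preceq K-RR^T\preceq CDN\,I$.*

*Proof.* Let $\Pi$ be the orthogonal projection of $L^2(\Omega)$ onto pixel images. Then $K-RR^T$ is the Gram matrix of the functions $(I-\Pi)\varphi_i$. It suffices to prove that

$$\sum_i\langle\varphi_i,u\rangle^2\le CDN\qquad\text{whenever }\Pi u=0\text{ and }\|u\|=1 .$$

Extend $u$ by zero outside $\Omega$. Poincaré's inequality on each pixel gives $|\langle u,\psi\rangle|\le C\|\nabla\psi\|$ for all $\psi\in H^1(\mathbb R^2)$. Take $\hat\psi=\hat u/(|\xi|^2+\delta)$ and let $\delta\downarrow0$. This yields

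$$\int|\hat u(\xi)|^2|\xi|^{-2}\,d\xi\le C. \tag{2}$$

Moreover, $\|\hat u\|\le C$ and $\|\nabla\hat u\|\le CN$. Both profiles satisfy $|\hat g(\rho)|\le C/(1+|\rho|)$.

Let $I_0=[-1,1]$, and let $I_j=\{2^{j-1}<|\rho|\le2^j\}$ for $j\ge1$. By the Fourier slice theorem, $\langle\varphi_i,u\rangle=\sum_{j\ge0}F_j(\theta_i,t_i)$, where

$$F_j(\theta,t)=\frac1{2\pi}\int_{I_j}\hat g(\rho)\,\hat u(\rho\omega_\theta)\,e^{\mathrm i\rho t}\,d\rho .$$

Plancherel's theorem in $t$ and polar coordinates give, for $r,r'\in\{0,1\}$,

$$
\begin{aligned}
\int_0^\pi\!\!\int_{\mathbb R}|\partial_\theta^r\partial_t^{r'}F_j|^2\,dt\,d\theta
&\le C\int_{|\xi|\in I_j}|\xi|^{2r+2r'-1}\,|\hat g(|\xi|)|^2\,|\nabla^r\hat u(\xi)|^2\,d\xi\\
&\le C(2^jN)^{2r}\,2^{2jr'}\,2^{-3j}.
\end{aligned}
$$

The case $j=r=r'=0$ uses (2).

Divide each cell in the definition of $D$ into rectangles with sides $h_1=2^{-j}\pi/N$ and $h_2=2^{-j}$. Each rectangle $Q$ contains at most $D$ rays. Applying the one-dimensional Sobolev inequality in each variable gives

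$$\sup_Q|F_j|^2\le\frac C{h_1h_2}\sum_{r,r'\in\{0,1\}}h_1^{2r}h_2^{2r'}\int_Q|\partial_\theta^r\partial_t^{r'}F_j|^2 .$$

Summing over the rectangles gives $\sum_i|F_j(\theta_i,t_i)|^2\le CDN2^{-j}$. The square roots of these bounds are summable in $j$, so the triangle inequality in $\mathbb R^m$ finishes the proof. $\square$

Fix a string $(i_1,\dots,i_T)$, $T\le m$, in iteration $k$, and write $\lambda=\lambda_k$. Its *sub-iterates*, which the algorithm never forms, are

$$\mathbf y_0=\mathbf x^k,\qquad\mathbf y_s=\mathbf y_{s-1}-\lambda\sigma_{i_s}\mathbf r_{i_s}.$$

Let $E$ be the $T\times T$ matrix with entries $E_{ss'}=(\Gamma-RR^T)_{i_si_{s'}}$.

**Proposition 4.7.** *For every $\mathbf v\in\mathbb R^n$,*

$$
\|\mathbf y_T-\mathbf v\|^2\le\|\mathbf x^k-\mathbf v\|^2-2\lambda\sum_{s=1}^T\big(f_{i_s}(\mathbf y_{s-1})-f_{i_s}(\mathbf v)\big)+\lambda^2T\big(G^2+4\|E\|\lceil\log_2T\rceil+8\big). \tag{3}
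$$

*Proof.* Let $E^<$ be the strictly lower triangular part of $E$. Repeated bisection of $\{1,\dots,T\}$ writes $E^<$ as a sum of $\lceil\log_2T\rceil$ matrices. Each consists of submatrices of $E$ with disjoint rows and columns. This gives the classical bound $\|E^<\|\le\lceil\log_2T\rceil\|E\|$; compare [19].

Let $\varrho_s=\langle\mathbf r_{i_s},\mathbf y_{s-1}\rangle-b_{i_s}$ be the true residual, and let $\varrho_s+\delta_s$ be the number whose sign is taken in Step 2. Step 1 and the table each contribute an error of at most $\lambda$, so

$$|\delta_s|\le\lambda\,\Big|\sum_{s'<s}E_{ss'}\sigma_{i_{s'}}\Big|+2\lambda .$$

By the Cauchy–Schwarz inequality, $\sum_s|\delta_s|\le\lambda T(\|E^<\|+2)$.

Since $\sigma_{i_s}(\varrho_s+\delta_s)=|\varrho_s+\delta_s|$, we have $\sigma_{i_s}\varrho_s\ge|\varrho_s|-2|\delta_s|$. Consequently,

$$\sigma_{i_s}\langle\mathbf r_{i_s},\mathbf y_{s-1}-\mathbf v\rangle\ge f_{i_s}(\mathbf y_{s-1})-f_{i_s}(\mathbf v)-2|\delta_s| .$$

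Expand $\|\mathbf y_s-\mathbf v\|^2$, insert this inequality and sum over $s$. $\square$

The exact ISM satisfies (3) with $G^2$ as the last bracket. Here that bracket is $G^2+8$ in the blob model. In the pixel model it is $O(DN\ln m)$ by Lemma 4.6, against $G^2=CN$.

The preceding results combine as follows. No bound on the density is needed.

**Theorem 4.8.** *Consider the pixel model, or the blob model with $w^2\ge\ln(10mN)$. For arbitrary rays and strings, Algorithm 3.1 has the following properties.*

**(i)** *Apart from $\mathcal V_X$, iteration $k$ costs $O((m+n)L_k^4)$ for Gaussian beams, where $L_k=\ln(mN\beta_k(1+1/\lambda_k))$. For strips, it costs $O((m+n)^{4/3}\ln^C(m+n))$.*

**(ii)** *Under Conditions 2 and 3, $d_{X^*}(\mathbf x^k)\to0$ and $f(\mathbf x^k)\to f^*$.*

*Proof.* Step 2 makes $2m$ table operations, and Steps 1 and 3 each use Lemma 4.4 once. All required accuracies are $e^{-O(L_k)}$. Part (i) follows from Theorems 4.3 and 4.5 and Lemma 4.4.

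For (ii), we verify Condition 1. Since $\|\mathbf y_s-\mathbf x^k\|\le\lambda_kmG$, we have

$$f_{i_s}(\mathbf y_{s-1})\ge f_{i_s}(\mathbf x^k)-\lambda_kmG^2.$$

The average of the end-points is $\bar{\mathbf x}=\mathbf x^k-(\lambda_k/P)R^T\boldsymbol\sigma$. Averaging (3) over the strings and using convexity gives

$$\|\bar{\mathbf x}-\mathbf v\|^2\le\|\mathbf x^k-\mathbf v\|^2-\frac2P\lambda_k(f(\mathbf x^k)-f(\mathbf v))+C_1\lambda_k^2,$$

where $C_1$ depends on the problem but not on $k$ or $\mathbf v$. For $\mathbf v\in X$ we have $\|\bar{\mathbf x}-\mathbf v\|\le\beta_k$, so the tolerance in Step 3 gives

$$\|\mathbf x^{k+1/2}-\mathbf v\|^2\le\|\bar{\mathbf x}-\mathbf v\|^2+3\lambda_k^2. \tag{4}$$

Also, $\|\mathbf x^{k+1/2}-\mathbf x^k\|\le\lambda_k(mG+1)$. Thus Condition 1 holds, and Theorem 2.1 applies. $\square$

## 5. Applications

### 5.1. Random strings

We first check that the cheaper iteration keeps the acceleration due to incrementality. Run Algorithm 3.1 in the pixel model with $P=1$ and a constant step-size $\lambda$. In each iteration, use a new string of $m$ independent uniform indices. In Step 3, add up the signs assigned to a repeated index.

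Let $\bar{\mathbf y}$ be the mean of $\mathbf y_0,\dots,\mathbf y_{m-1}$ over the first $\bar k$ iterations. It can be recovered with one further backprojection.

**Corollary 5.1.** *Under Condition 2, for every $\mathbf v\in X$,*

$$\mathbb Ef(\bar{\mathbf y})-f(\mathbf v)\le\frac{\|\mathbf x^0-\mathbf v\|^2}{2\lambda\bar k}+C\lambda mN(D+\ln m)\ln m .$$

*Proof.* Let $D'$ be the density of a sampled string. The count in each of the at most $m$ occupied cells is binomial with mean at most $D$. Hence $\mathbb Ee^{D'}\le me^{(e-1)D}$, and so $\mathbb ED'\le\ln m+2D$. Lemma 4.6, applied to the sampled rays, gives $\|E\|\le CD'N$.

The proof of Proposition 4.7 is unaffected by repeated indices. Since $\mathbf y_{s-1}$ is independent of $i_s$, we have $\mathbb Ef_{i_s}(\mathbf y_{s-1})=\mathbb Ef(\mathbf y_{s-1})/m$. Combine (3), (4) and Condition 2, sum over the iterations, and use the convexity of $f$. $\square$

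For bounded $D$ and the best $\lambda$, the bound on the mean residual gap is

$$O\big(G\,\|\mathbf x^0-\mathbf v\|\,\ln m/\sqrt{m\bar k}\big).$$

Apart from the logarithm, this is the rate of randomized ISM [20]. The usual bound for the full subgradient method has $\sqrt{\bar k}$ in the denominator.

The corollary concerns the residual only, since $\bar{\mathbf y}$ need not lie in $X$. It bounds a true optimality gap when $X$ contains an unconstrained minimizer.

### 5.2. Regularized least squares

Let $W$ be diagonal with entries in $[0,1]$, let $\mu>0$, and let $\mathbf x_\mu$ minimize $\|W(R\mathbf x-\mathbf b)\|^2+\mu\|\mathbf x\|^2$.

**Theorem 5.2.** *Consider the pixel model with Gaussian beams. Put $\chi=1+DN/\mu$ and $L=\ln(mN\chi/\varepsilon)$. A randomized algorithm returns $\hat{\mathbf x}$ with*
$$\mathbb E\|\hat{\mathbf x}-\mathbf x_\mu\|^2\le\varepsilon\|\mathbf b\|^2/\mu$$
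*in $O(\chi^2(m+n)L^5)$ operations.*

*Proof.* Put $A=WR$, $H_0=AA^T+\mu I$ and $H=WKW+\mu I$. For $\mathbf y^*=H_0^{-1}W\mathbf b$, we have $\mathbf x_\mu=A^T\mathbf y^*$ and $\|\mathbf y^*\|_{H_0}^2\le\|\mathbf b\|^2/\mu$.

By Lemma 4.6, $H_0\preceq H\preceq\chi'H_0$ with $\chi'=C\chi$. Also, $\max_iH_{ii}\le\kappa:=\mu+CN$, so $\kappa/\mu=O(\chi)$.

*Inner iteration.* We approximate $\mathbf z=H^{-1}\mathbf d$, for a given $\mathbf d$, by randomized coordinate descent [21]. A table of accuracy $\min\{1/10,\mu/(10m)\}$ gives access to a matrix $\widetilde H$ with $\|\widetilde H-H\|\le\mu/10$.

Start from $\tilde{\mathbf z}=0$. Repeatedly choose $i$ uniformly and add $(\mathbf d-\widetilde H\tilde{\mathbf z})_i/\kappa$ to $\tilde z_i$. Write $\mathbf e=\tilde{\mathbf z}-\mathbf z$ and $\mathbf h=(H-\widetilde H)\tilde{\mathbf z}$. Expanding the square shows that one step changes $\|\mathbf e\|_H^2$ by at most $(h_i^2-(H\mathbf e)_i^2)/\kappa$. Moreover,

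$$\|H\mathbf e\|^2\ge\mu\|\mathbf e\|_H^2,\qquad\|\mathbf h\|^2\le\frac\mu{50}\big(\|\mathbf e\|_H^2+\|\mathbf z\|_H^2\big).$$

The next error $\mathbf e^+$ therefore satisfies

$$\mathbb E\|\mathbf e^+\|_H^2\le\Big(1-\frac{49\mu}{50m\kappa}\Big)\|\mathbf e\|_H^2+\frac\mu{50m\kappa}\|\mathbf z\|_H^2 .$$

After $\lceil2m\kappa/\mu\rceil$ steps,

$$\mathbb E\|\tilde{\mathbf z}-\mathbf z\|_H^2\le\big(e^{-1.96}+\tfrac1{49}\big)\|\mathbf z\|_H^2\le\tfrac14\|\mathbf z\|_H^2. \tag{5}$$

By Theorem 4.3, these steps cost $O(\chi mL^4)$.

*Outer iteration.* Start from $\mathbf y=0$. Use Lemma 4.4 to compute $\mathbf d=W\mathbf b-H_0\mathbf y+\boldsymbol\delta$, where $\|\boldsymbol\delta\|^2\le\varepsilon\mu^2\|\mathbf y\|^2/(320\chi')$. Run the inner iteration and replace $\mathbf y$ by $\mathbf y+\tilde{\mathbf z}$.

Write $\mathbf u=\mathbf y-\mathbf y^*$ before this update, and let $\mathbf z^\circ=-H^{-1}H_0\mathbf u$. From $H_0\preceq H\preceq\chi'H_0$ we obtain

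$$\|\mathbf u+\tilde{\mathbf z}\|_{H_0}^2\le\|\mathbf u\|_{H_0}^2-\|\mathbf z^\circ\|_H^2+\|\tilde{\mathbf z}-\mathbf z^\circ\|_H^2,\qquad\|\mathbf z^\circ\|_H^2\ge\|\mathbf u\|_{H_0}^2/\chi'.$$

Since $\|\mathbf z-\mathbf z^\circ\|_H^2\le\|\boldsymbol\delta\|^2/\mu$, inequality (5) and the triangle inequality give

$$\mathbb E\|\tilde{\mathbf z}-\mathbf z^\circ\|_H^2\le\tfrac12\|\mathbf z^\circ\|_H^2+5\|\boldsymbol\delta\|^2/\mu .$$

Using $\mu\|\mathbf y\|^2\le2\|\mathbf u\|_{H_0}^2+2\|\mathbf y^*\|_{H_0}^2$, we conclude that

$$\mathbb E\|\mathbf u+\tilde{\mathbf z}\|_{H_0}^2\le\Big(1-\frac1{4\chi'}\Big)\|\mathbf u\|_{H_0}^2+\frac\varepsilon{32\chi'}\|\mathbf y^*\|_{H_0}^2 .$$

After $O(\chi\ln(1/\varepsilon))$ outer iterations, $\mathbb E\|\mathbf u\|_{H_0}^2\le\frac\varepsilon4\|\mathbf y^*\|_{H_0}^2$.

Finally, compute $\hat{\mathbf x}$ with $\|\hat{\mathbf x}-A^T\mathbf y\|^2\le\varepsilon\mu\|\mathbf y\|^2/16$. The error bound follows from $\|A^T\mathbf u\|\le\|\mathbf u\|_{H_0}$. All accuracies used are $e^{-O(L)}$, so each outer iteration costs $O((\chi m+n)L^4)$. $\square$

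For $m\approx N^2$, bounded $D$ and $\mu\approx N$, the cost is $N^2$ up to logarithms, with arbitrary weights and missing rays. In this regime, the standard bound for conjugate gradients with fast transforms is about $\|R\|/\sqrt\mu\approx\sqrt N$ iterations, or $N^{5/2}$ operations. Directly implemented row actions cost $N^3$ per sweep.

## 6. Final comments

In the plane, the cost of a row action need not be proportional to the number of pixels that the ray meets. We proved polylogarithmic bounds for continuous images and for sufficiently wide Gaussian blobs. For square pixels, we showed that the continuous interactions can replace the discrete ones without losing convergence.

The results are asymptotic, and we have not run experiments. The powers of the logarithm are large, and Lemma 4.1 involves cancellation for nearly parallel rays, so a floating-point implementation would need its own error analysis. In the pixel model, the algorithm does not reproduce the exact sub-iterates of [1], and for strips its two projections remain superlinear in cost.

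The table also does not support operations on individual pixels inside a string, such as clipping after each ray or multiplicative updates. Whether those operations, or three-dimensional cone-beam geometry, admit a comparable speed-up remains open.
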